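\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Network-Independent Distributed Banach-Picard Iteration for Maps with Locally Contractive Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed Banach-Picard iteration finds an attracting fixed point of an average of maps held by networked agents, with a step-size that depends on the network. Known methods with network-independent parameters rely on convexity or monotonicity. We show that neither is needed. For every compact convex class of local Jacobians with spectral radius below one, we construct a single fixed-parameter iteration that converges locally on every static, connected network with symmetric nonnegative weights. Its convergence factor is at most $1-c\gamma$, where $\gamma$ is the spectral gap and the (very small) constant $c>0$ depends only on the class. More generally, among methods built from map evaluations, gossip steps, and fixed scalar linear combinations, a network-independent method exists for a compact convex class if and only if a centralized one does. Within this family, one evaluation per iteration, taken at the current estimate, is not enough: all such methods, including EXTRA, NIDS, and gradient tracking, fail on some network for a class of affine problems that the centralized iteration solves in three steps. Our iteration averages several Banach-Picard runs whose tracking gains form a geometric progression.
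\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} estimators, equilibria, and value functions are computed by the \emph{Banach-Picard iteration}
\begin{align}
x^{k+1}=H(x^k). \label{Picard}
\end{align}
This iteration needs no tuning. It converges locally at every \emph{attractor} of $H$, that is, at every fixed point where the Jacobian has spectral radius below one.

Andrade, Figueiredo, and Xavier \cite{AFX} extended this guarantee to the case where $H$ is an average of maps held by the agents of a network, and applied it to expectation maximization and principal component analysis \cite{AFX2}. Their method does need tuning: its step-size must lie below a threshold that depends on the whole network, which no agent sees. For convex optimization, such a dependence can be removed \cite{NIDS}. This paper determines when it can be removed for fixed-point problems.

\subsection{Problem Statement}
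A \emph{network} is a symmetric $N\times N$ matrix $W$, $N\ge2$, with nonnegative entries and unit row sums, whose positive off-diagonal entries form a connected graph. It is a \emph{Metropolis network} if $W_{nn'}=1/(1+\max\{\deg n,\deg n'\})$ on the edges of that graph. Put $L=I-W$. The eigenvalues of $L$ lie in $[0,2]$, and the smallest positive one is the \emph{spectral gap} $\gamma$.

Agent $n$ can evaluate a map $H_n:\R^d\to\R^d$ and exchange vectors with its neighbours. The agents seek a fixed point $x^\star$ of
\begin{align*}
H=\frac1N\sum_{n=1}^N H_n .
\end{align*}
Each $H_n$ is continuously differentiable near $x^\star$, and $J_n$ denotes its Jacobian there. With $\bH(z)=(H_1(z_1),\dots,H_N(z_N))$, the algorithm of \cite{AFX} can be written as
\begin{equation}\label{DBPI}
\begin{aligned}
z^{k+1}&=Wz^k+\alpha\big(\bH(z^k)-z^k\big)+v^k,\\
v^{k+1}&=v^k-\tfrac12Lz^k,\qquad v^0=0 .
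\end{aligned}
\end{equation}

Suppose that the designer knows only a set $\cJ$ containing every $J_n$. We ask whether one iteration, with all its parameters fixed in advance, converges locally for every $N$, every network, and every choice of $J_n\in\cJ$. We mostly take $\cJ$ convex, which says that pooling the data of several agents gives another admissible agent.

\subsection{Contributions}
Our main result is that such an iteration exists whenever $\cJ$ is compact and convex and its elements have spectral radius below one. Its convergence factor is at most $1-c\gamma$, with $c>0$ independent of the network. No symmetry, monotonicity, or common Lyapunov function is assumed. Theorem~\ref{Main} is in fact more general. The individual Jacobians need only be bounded, provided that their gossip averages over a known radius $t$ lie in such a class. The parameters then also depend on $t$ and on the bound, but still not on $N$ or $\gamma$.

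We then consider \emph{schemes}, the time-invariant methods built from evaluations of $H_n$, products by $W$, and fixed scalar linear combinations. For compact convex $\cJ$, a network-independent scheme exists if and only if a centralized scheme does, and this is decided by the eigenvalues of the matrices in $\cJ$ (Theorem~\ref{Equivalence}). In this sense, knowledge of the network is never needed.

Two further results explain the form of the solution. A scheme that computes averages on all Metropolis networks cannot improve on the order $1-O(\gamma)$. If it also makes only one evaluation per iteration, at the current estimate, then it diverges on some network for a class in which \eqref{Picard} terminates in three steps (Theorem~\ref{Limits}). For \eqref{DBPI} itself, a uniform step-size threshold exists exactly when the matrices $I-J$ share a quadratic Lyapunov function, up to the gap between the strict and non-strict Lyapunov inequalities (Theorem~\ref{Original}).

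\subsection{Remarks}
First, convergence is local in the sense of \cite{AFX}: the full state, auxiliary variables included, must enter a neighbourhood of its equilibrium. This neighbourhood may depend on the network. For affine maps, convergence is global.

Second, our constants are far too large for practical use. The results settle what is possible, and do not offer an efficient method.

Third, the negative statements concern schemes only. They do not cover methods that adapt their parameters, use transposed Jacobians, or treat coordinates differently.

\subsection{Related Work}
Iteration \eqref{DBPI} derives from EXTRA \cite{EXTRA}. Network-independent step-sizes were obtained by NIDS \cite{NIDS}, for convex local costs. Work on decentralized variational inequalities and inclusions typically assumes monotone local operators \cite{Kovalev,Nguyen}.

Other works place their main hypothesis on the average. This is the case in \cite{AFX}, in operator tracking \cite{DOT}, and in multi-consensus methods \cite{Mudag}. There, the step-size or the number of gossip rounds is chosen according to the network. We know of no earlier fixed-parameter method that is exact on all networks under a purely spectral hypothesis.

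Several ingredients are borrowed. Each stage of our algorithm is a dynamic average consensus filter \cite{Zhu}, and correcting local steps by control variates is familiar from \cite{Scaffold}. Treating a family of distributed methods as linear systems in feedback with the local maps follows \cite{SVL}. The spectral condition in Theorem~\ref{Equivalence} is the classical one for semi-iterative methods \cite{ENV}. Lemma~\ref{Chaining} is the chaining argument of Rademacher and Menshov \cite{KS}, and averaging cutoffs to make commutators small is the idea behind quasicentral approximate units \cite{Arveson}.

The negative results use Gremban's double cover \cite{Gremban}, a classical space of nilpotent matrices \cite{MOR}, and a separation argument of the kind found in \cite{Rantzer}. A link between common Lyapunov functions and diffusion-driven instability appears in \cite{Elragig}.

\subsection{Organization of the Paper}
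Section~\ref{Algorithm} presents the algorithm and defines schemes. Section~\ref{Analysis} states the four theorems and then proves them. Section~\ref{Intuition} explains the design, and Section~\ref{Conclusion} lists open questions. Standard results are collected in the appendix.

\subsection*{Notation}
The spectral radius is denoted by $\rho$, and $i^2=-1$. We write $M=(I+W)/2$ and $\Pi=\mathbf{1}\mathbf{1}^T/N$. An $N\times N$ matrix $B$ acts on stacked vectors as $B\otimes I_d$, and $\bJ=\mathrm{diag}(J_1,\dots,J_N)$. An inner product on $\R^d$ is extended to $\C^d$, and to $\C^{dN}$ by summing over agents. Matrix norms are the induced ones. For a polynomial $p(\zeta)=\sum_{l=0}^mp_l\zeta^l$, we put $|p|_1=\sum_l|p_l|$.

\section{The Distributed Algorithm}\label{Algorithm}
The parameters are integers $r\ge1$ and $t\ge0$, and a real polynomial $p$ of degree $m$ with $p(1)=1$. The basic choice is $p(\zeta)=\zeta^m$ and $t=0$. Set
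\begin{align*}
K=2^r,\qquad \alpha_j=2^{-j-1},\qquad t_j=2^{K-j}t ,
\end{align*}
for $j=1,\dots,K$. All variables in Algorithm~1 belong to $\R^{dN}$, and agent $n$ holds their $n$th blocks.

\begin{algorithm}
\caption{Multi-Gain Distributed Banach-Picard Iteration}
\begin{algorithmic}[1]
\small
\STATE Initialization: $x^0\in\R^{dN}$, and $w^0_{j,l}=0$ for all $j,l$.
\STATE For each $j=1,\dots,K$, and for $l=0,\dots,m$ in this order:
\begin{align*}
y_{j,l}&=x^k \ \text{ if } l=0,\qquad y_{j,l}=\bH(u_{j,l-1})\ \text{ if } l\ge1,\\
u_{j,l}&=M^{t_j}\big(y_{j,l}+w^k_{j,l}\big),\\
w^{k+1}_{j,l}&=w^k_{j,l}-\alpha_jL\big(y_{j,l}+w^k_{j,l}\big).
\end{align*}
\STATE Update, and return to step 2:
\begin{align*}
x^{k+1}=\frac1K\sum_{j=1}^K\sum_{l=0}^mp_l\,u_{j,l}.
\end{align*}
\end{algorithmic}
\end{algorithm}

With the basic choice, each agent performs $K$ runs of $m$ corrected Banach-Picard steps and averages their endpoints. The runs differ only in the gain $\alpha_j$, and an iteration takes one round of communication.

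Algorithm~1 belongs to the following family. In a \emph{scheme}, each agent keeps finitely many registers in $\R^d$, one of which is its \emph{estimate}. An iteration is a fixed finite list of instructions, the same for all agents and networks. Each instruction stores in a register one of the following:
\begin{description}
\item[a)] a fixed real linear combination of the agent's registers;
\item[b)] the agent's block of the product of a register by $W$;
\item[c)] the value of $H_n$ at one of the agent's registers.
\end{description}
A \emph{centralized} scheme has one agent and no instruction of type b). A scheme is \emph{single-call} if it has only one instruction of type c), applied to the estimate held at the start of the iteration. Iteration \eqref{DBPI} and the fixed-point forms of NIDS and gradient tracking are single-call. They remain so with any constant parameters and any fixed number of gossip rounds.

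A scheme \emph{solves} $(J_1,\dots,J_N)$ on a network if the following holds for all $b_1,\dots,b_N\in\R^d$: with $H_n(x)=J_nx+b_n$, the map $H$ has a unique fixed point, and all estimates converge to it when the registers start at zero.

\section{Convergence Analysis}\label{Analysis}

\subsection{Auxiliary Map}
Since $\Pi L=0$, an iteration of Algorithm~1 defines a map $F$ from the subspace
\begin{align*}
\mathcal{E}=\{(x,w):\ \Pi w_{j,l}=0\text{ for all } j,l\}
\end{align*}
to itself. Let $\xi^\star$ be the state with $x=\mathbf{1}\otimes x^\star$, $w_{j,0}=0$, and $w_{j,l}=x-\bH(x)$ for $l\ge1$. It lies in $\mathcal{E}$ because $H(x^\star)=x^\star$. At this state every $u_{j,l}$ equals $\mathbf{1}\otimes x^\star$, so $p(1)=1$ gives $F(\xi^\star)=\xi^\star$. We denote by $DF$ the Jacobian of $F:\mathcal{E}\to\mathcal{E}$ at $\xi^\star$.

\subsection{Convergence Theorems}
Define the local averages $J^{(t)}_n=\sum_{n'}(M^t)_{nn'}J_{n'}$. In particular, $J_n^{(0)}=J_n$.

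\begin{theorem}\label{Main}
Fix $p$, $t$, and $\Lambda\ge1$, and choose $r$ such that
\begin{align}\label{choice}
2^{r/2}\ge4\,|p|_1\big(12(r+1)\Lambda\big)^{m+1}.
\end{align}
Consider any dimension $d$, any network, and any maps $H_n$ that satisfy, for some inner product on $\R^d$,
\begin{description}
\item[1)] $\|J_n\|\le\Lambda$ for all $n$;
\item[2)] $\|p(J)\|\le1/4$ for all $J\in\mathrm{conv}\{J_1^{(t)},\dots,J_N^{(t)}\}$.
\end{description}
Then
\begin{align}\label{rate}
\rho(DF)<1-4^{-K-2}\gamma .
\end{align}
Consequently, every trajectory of Algorithm~1 that comes sufficiently close to $\xi^\star$ converges to it linearly, with factor $1-4^{-K-2}\gamma$. If the maps are affine, every trajectory does.
\end{theorem}

\begin{rem}
For a given network and attractor, condition 2) holds with $p(\zeta)=\zeta^m$ once $m$, and then $t$, are large enough. This is because $J_n^{(t)}$ tends to the Jacobian of $H$. Thus the setting of \cite{AFX} is covered. The theorem requires $t$ only to be large enough for the local averages to be well behaved, which can happen long before the network has mixed.
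\end{rem}

\begin{theorem}\label{Equivalence}
Let $\cJ\subset\R^{d\times d}$ be nonempty, compact, and convex, and let $\Sigma$ be the set of eigenvalues of its elements. The following are equivalent.
\begin{description}
\item[a)] Some centralized scheme solves every $J\in\cJ$.
\item[b)] The point $1$ lies in the unbounded component of $\C\setminus\Sigma$.
\item[c)] There are $p$ and $r$ such that Algorithm~1 with $t=0$ satisfies \eqref{rate} on every network, whenever all $J_n\in\cJ$.
\item[d)] Some scheme solves every tuple of elements of $\cJ$ on every Metropolis network.
\end{description}
If $\rho(J)<1$ for all $J\in\cJ$, these hold, with $p(\zeta)=\zeta^m$ in c).
\end{theorem}

For the next theorem, identify $\C^3$ with $\R^6$ and let
\begin{align*}
G_1=4\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad
G_2=4i\begin{bmatrix}0&0&0\\1&0&0\\0&-1&0\end{bmatrix}.
\end{align*}
Every linear combination of $G_1$ and $G_2$ has characteristic polynomial $\zeta^3$. Hence, for affine maps with $J_n\in\mathrm{conv}\{0,G_1,G_2\}$, iteration \eqref{Picard} reaches $x^\star$ in three steps. Theorem~\ref{Main} applies to this class with $p(\zeta)=\zeta^3$, $t=0$, and $\Lambda=4$.

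\begin{theorem}\label{Limits}
Suppose that a scheme solves $(0,\dots,0)$ on every Metropolis network.
\begin{description}
\item[1)] There is a constant $C$ such that, on every Metropolis network with sufficiently small $\gamma$, some constant maps $H_n$ give estimates $x^k$ with
\begin{align*}
\limsup_{k\to\infty}\|x^k-\mathbf{1}\otimes x^\star\|^{1/k}\ge1-C\gamma .
\end{align*}
\item[2)] If the scheme is single-call, its estimates are unbounded for some Metropolis network and some affine maps with $J_n\in\{G_1,G_2\}$.
\end{description}
\end{theorem}

Finally, let $\rho_\alpha$ be the spectral radius of the linearization of \eqref{DBPI} at the solution, restricted to the invariant subspace $\Pi v=0$.

\begin{theorem}\label{Original}
Let $\cJ\subset\R^{d\times d}$ be nonempty and compact, and write $\mathcal{L}_J(P)=(I-J)^TP+P(I-J)$.
\begin{description}
\item[1)] Suppose that some $P\succ0$ has $\mathcal{L}_J(P)\succ0$ for all $J\in\cJ$. Then there is $\alpha^\star>0$ such that $\rho_\alpha<1$ for all $0<\alpha<\alpha^\star$, all networks, and all $J_n\in\cJ$.
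\item[2)] Suppose that no symmetric $P\ne0$ has $\mathcal{L}_J(P)\succeq0$ for all $J\in\cJ$. Then, for every sufficiently small $\alpha>0$, we have $\rho_\alpha>1$ for some Metropolis network and some $J_n\in\cJ$.
\end{description}
\end{theorem}

\begin{rem}
Suppose that all $J_n$ have norm at most $\beta<1$ for a common, arbitrary norm on $\R^d$. By John's theorem, that norm is within a factor $\sqrt d$ of an inner-product norm. Theorem~\ref{Main} therefore applies with $\Lambda=\sqrt d$ and $\sqrt d\,\beta^m\le1/4$, and the parameters depend only on $d$ and $\beta$.

An example is policy evaluation with different transition matrices at different agents, where $\cJ=\{\beta S: S\text{ row-stochastic}\}$. For $d=4$ and $5/6<\beta<1$, this class falls under Theorem~\ref{Original}, part 2), so \eqref{DBPI} has no uniform threshold. Indeed, suppose that $P\neq0$ satisfies the non-strict inequalities. Taking $S=I$ gives $P\succeq0$. After averaging over permutations of the coordinates, $P$ has an eigenvalue $a\ge0$ on $\mathbf{1}^\perp$ and an eigenvalue $a'\ge0$ on $\mathbf{1}$. Now use $x^TP(x-\beta Sx)\ge0$. The choice $x=(2,1,-1,-2)$, $Sx=(2,2,-2,-2)$ gives $a(10-12\beta)\ge0$, so $a=0$. The choice $x=(1,0,0,0)$, $Sx=\mathbf{1}$ then gives $a'(1/4-\beta)\ge0$, so $a'=0$, a contradiction.
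\end{rem}

\subsection{Proof of Theorem \ref{Main}}
We will show that an eigenvalue $1+s$ of $DF$ violating \eqref{rate} is also an eigenvalue of a matrix of norm at most $1/2$. The main case is that of a complex number $s\ne0$ with
\begin{align}\label{sector}
|s+a|\ge\tfrac13(|s|+a)\quad\text{for all } a\in[0,\tfrac12],
\end{align}
and three lemmas deal with it. For $\lambda\in[0,2]$, put
\begin{align*}
f_j&=(1-\lambda/2)^{t_j},& h_j&=\frac{|s|}{|s|+\alpha_j\lambda},\\
q_j&=f_j\,\frac{s}{s+\alpha_j\lambda},& \varphi_j&=f_jh_j,
\end{align*}
with $f_j=1$ if $t=0$. Let $Q_j=q_j(L)$ and $P_j=\varphi_j(L)$. The matrix $Q_j$ describes one stage of the $j$th run, and Lemma~\ref{Symbols} compares it with $P_j$.

\begin{lemma}\label{Symbols}
Under \eqref{sector}, the following hold for all $\lambda\in[0,2]$:
\begin{description}
\item[i)] $0\le\varphi_1\le\dots\le\varphi_K\le1$ and $\sum_j\varphi_j(1-\varphi_j)\le4$;
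\item[ii)] $|q_j|\le3$, and $|q_{j'}-q_j|\le9(\varphi_{j'}-\varphi_j)$ for $j<j'$;
\item[iii)] $|q_j-\varphi_j|^2\le9\,\varphi_j(1-\varphi_j)$.
\end{description}
\end{lemma}

\begin{proof}
Define $f_{K+1}$ and $h_{K+1}$ by the same formulas. Both sequences are nondecreasing and lie in $[0,1]$. Moreover, $f_{j+1}=\sqrt{f_j}$ and $h_{j+1}-h_j=\frac12(1-h_j)h_{j+1}$. Therefore
\begin{align*}
\varphi_j(1-\varphi_j)&\le f_j(1-f_j)+h_j(1-h_j)\\
&\le2(f_{j+1}-f_j)+2(h_{j+1}-h_j),
\end{align*}
and summing gives i).

Write $\tilde q_j=s/(s+\alpha_j\lambda)$. Since $\alpha_j\lambda\le1/2$, condition \eqref{sector} gives $|\tilde q_j|\le3h_j$ and
\begin{align*}
|\tilde q_{j'}-\tilde q_j|=\frac{|s|\lambda(\alpha_j-\alpha_{j'})}{|s+\alpha_j\lambda|\,|s+\alpha_{j'}\lambda|}\le9(h_{j'}-h_j).
\end{align*}
Hence $|q_{j'}-q_j|\le9f_{j'}(h_{j'}-h_j)+3(f_{j'}-f_j)h_j$, which implies ii). Finally,
\begin{align*}
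|\tilde q_j-h_j|=\frac{\alpha_j\lambda\,\big|s-|s|\big|}{|s+\alpha_j\lambda|\,(|s|+\alpha_j\lambda)}\le6h_j(1-h_j).
\end{align*}
Thus $|q_j-\varphi_j|\le6\varphi_j(1-\varphi_j)$, and iii) follows because $\varphi_j(1-\varphi_j)\le1/4$.
\end{proof}

For a sequence $y=(y_1,\dots,y_K)$ of vectors in $\C^{dN}$, define
\begin{align*}
\|y\|_V^2=\max_{j_1<\dots<j_\nu}\Big(\|y_{j_1}\|^2+\sum_{a=1}^{\nu-1}\|y_{j_{a+1}}-y_{j_a}\|^2\Big),
\end{align*}
where the maximum is over chains of any length $\nu\ge1$.

\begin{lemma}\label{Chaining}
If $B_j\succeq0$ and $\sum_jB_j\preceq I$, then
\begin{align}\label{RM}
\Big(\sum_j\langle y_j,B_jy_j\rangle\Big)^{1/2}\le(r+1)\|y\|_V .
\end{align}
Under \eqref{sector}, the sequence $u_j=Q_jy_j$ satisfies
\begin{align}\label{variation}
\|u\|_V\le12(r+1)\|y\|_V .
\end{align}
\end{lemma}

\begin{proof}
For $0\le b\le r$, divide $\{1,\dots,K\}$ into consecutive blocks of length $2^b$. Let $\pi_b(j)$ be the first index of the block containing $j$. Then
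\begin{align*}
y_j=y_1+\sum_{b=0}^{r-1}\big(y_{\pi_b(j)}-y_{\pi_{b+1}(j)}\big).
\end{align*}
The left side of \eqref{RM} is a seminorm, so it suffices to bound it by $\|y\|_V$ for each of these $r+1$ sequences. A sequence equal to a constant $c$ on a block contributes at most $\|c\|^2$ to the sum over that block. This settles the constant sequence $y_1$. The sequence with index $b$ is constant on blocks of length $2^b$. Its nonzero values are distinct increments of $y$ along the chain of first indices of those blocks, so their squared norms sum to at most $\|y\|_V^2$. This proves \eqref{RM}.

Now fix a chain. For consecutive indices $j<j'$ in it,
\begin{align*}
u_{j'}-u_j=Q_{j'}(y_{j'}-y_j)+(Q_{j'}-Q_j)y_j .
\end{align*}
The first terms, together with $u_{j_1}$, have total $\ell^2$ norm at most $3\|y\|_V$. By Lemma~\ref{Symbols},
\begin{align*}
\|(Q_{j'}-Q_j)y_j\|^2\le81\,\langle y_j,(P_{j'}-P_j)y_j\rangle .
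\end{align*}
The matrices $P_{j'}-P_j$ are positive semidefinite and their sum along the chain is at most $I$. By \eqref{RM}, the second terms have total $\ell^2$ norm at most $9(r+1)\|y\|_V$. This proves \eqref{variation}.
\end{proof}

The third lemma concerns the matrix
\begin{align}\label{T}
T=\frac1K\sum_{j=1}^K\sum_{l=0}^mp_l\,(Q_j\bJ)^lQ_j .
\end{align}

\begin{lemma}\label{Key}
Under \eqref{sector} and the hypotheses of Theorem~\ref{Main}, $\|T\|\le1/2$.
\end{lemma}

\begin{proof}
Fix a unit vector $x\in\C^{dN}$ and define
\begin{align}\label{cascade}
y_{j,0}=x,\qquad u_{j,l}=Q_jy_{j,l},\qquad y_{j,l+1}=\bJ u_{j,l}.
\end{align}
Put also
\begin{align*}
g_{j,l}=P_jy_{j,l},\qquad e_{j,l}=\langle y_{j,l},P_j(I-P_j)y_{j,l}\rangle^{1/2}.
\end{align*}
We first show that $e_{j,l}$ is small for most $j$. Let $R=12(r+1)$. By \eqref{variation} and induction, $\|y_{\cdot,l}\|_V\le(R\Lambda)^l$. Lemma~\ref{Symbols}~i) allows us to take $B_j=P_j(I-P_j)/4$ in \eqref{RM}, which gives
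\begin{align}\label{energy}
\Big(\sum_je_{j,l}^2\Big)^{1/2}\le2(r+1)(R\Lambda)^l .
\end{align}

Next fix $j$, and omit it from the notation. With $\tau=\alpha_j/|s|$,
\begin{align*}
P=M^{t_j}(I+\tau L)^{-1}=M^{t_j}\sum_{k\ge0}\frac{\tau^k}{(1+\tau)^{k+1}}W^k .
\end{align*}
Thus $P$ is symmetric and stochastic. Since $t_j\ge t$, it is the product of a stochastic matrix and $M^t$. Hence each matrix
\begin{align*}
\bar J_n=\sum_{n'}P_{nn'}J_{n'}
\end{align*}
lies in the convex hull appearing in condition 2). So $\bar\bJ=\mathrm{diag}(\bar J_1,\dots,\bar J_N)$ satisfies $\|\bar\bJ\|\le\Lambda$ and $\|p(\bar\bJ)\|\le1/4$.

For any $g$, the $n$th block of $P\bJ g-\bar\bJ g$ equals $\sum_{n'}P_{nn'}J_{n'}(g_{n'}-g_n)$. Jensen's inequality yields
\begin{align}
\|P\bJ g-\bar\bJ g\|^2&\le\Lambda^2\sum_{n,n'}P_{nn'}\|g_{n'}-g_n\|^2\nonumber\\
&=2\Lambda^2\langle g,(I-P)g\rangle .\label{Jensen}
\end{align}
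For $g=g_l$ the right side is at most $2\Lambda^2e_l^2$, because $0\preceq P\preceq I$. Also, $\|u_l-g_l\|\le3e_l$ by Lemma~\ref{Symbols}~iii). Since $g_{l+1}=P\bJ u_l$, we obtain
\begin{align*}
\|g_{l+1}-\bar\bJ g_l\|\le(3+\sqrt2)\Lambda e_l\le5\Lambda e_l .
\end{align*}
Iterating this inequality and restoring the index $j$ gives
\begin{align*}
\|u_{j,l}-\bar\bJ_j^{\,l}P_jx\|\le5\sum_{a=0}^l\Lambda^{l-a}e_{j,a}.
\end{align*}
By \eqref{energy} and $\sum_{a\le l}R^a\le\frac{12}{11}R^l$,
\begin{align*}
\Big(\sum_j\|u_{j,l}-\bar\bJ_j^{\,l}P_jx\|^2\Big)^{1/2}\le(R\Lambda)^{l+1}.
\end{align*}
The Cauchy-Schwarz inequality and \eqref{choice} now give
\begin{align*}
\|Tx\|\le\frac1K\sum_j\|p(\bar\bJ_j)P_jx\|+\frac{|p|_1(R\Lambda)^{m+1}}{\sqrt K}\le\frac12 .
\end{align*}
\end{proof}

We now complete the proof. Let $\epsilon=4^{-K-2}\gamma$, so that $\epsilon<1/2$. Suppose that $DF$ has an eigenvalue $1+s$ with $|1+s|\ge1-\epsilon$, and let $(x,w)$ be an eigenvector. Let $y_{j,l}$ and $u_{j,l}$ be the corresponding linearized variables, so that $y_{j,0}=x$ and $y_{j,l+1}=\bJ u_{j,l}$. The update of $w$ gives
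\begin{align}\label{tracker}
(sI+\alpha_jL)(y_{j,l}+w_{j,l})=s\,y_{j,l},\qquad \Pi w_{j,l}=0 .
\end{align}

\emph{Case $|s|\ge4\epsilon$.} We check \eqref{sector}. If $|s|\ge1$, it follows from $|s+a|\ge|s|-a$ and $|s|\ge2a$. If $|s|<1$, then
\begin{align*}
\re s\ge-\epsilon-|s|^2/2\ge-\tfrac34|s|,
\end{align*}
so $|s+a|^2\ge|s|^2+a^2-\frac32|s|a\ge(|s|+a)^2/8$. Thus \eqref{tracker} determines $w_{j,l}$ from $y_{j,l}$ and gives $u_{j,l}=Q_jy_{j,l}$. Lemma~\ref{Key} gives $\|T\|\le1/2$.

\emph{Case $|s|<4\epsilon$, including $s=0$.} Here $|s|<2^{-K-1}\alpha_K\gamma$. Again \eqref{tracker} determines $w_{j,l}$ and gives $u_{j,l}=Q_jy_{j,l}$, where we set $q_j(0)=1$. For $\lambda\ge\gamma$ we have $|q_j(\lambda)|\le2^{-K}$. Hence $\|Q_j\|\le1$ and $\|Q_j-\Pi\|\le2^{-K}$. Replacing every $Q_j$ by $\Pi$ in \eqref{T} produces $\Pi\otimes p(J)$, where $J=\frac1N\sum_nJ_n=\frac1N\sum_nJ_n^{(t)}$. By condition 2) and \eqref{choice},
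\begin{align*}
\|T\|\le\tfrac14+|p|_1(m+1)\Lambda^m2^{-K}\le\tfrac12 .
\end{align*}

In both cases, the update of $x$ reads $(1+s)x=Tx$. Since $|1+s|>1/2$, we get $x=0$. Then all $y_{j,l}$ and all $w_{j,l}$ vanish, a contradiction. This proves \eqref{rate}. Local convergence follows from Theorem~\ref{Ostrowski}. For affine maps $F$ is affine, so convergence is global.

\subsection{Proof of Theorem \ref{Equivalence}}
\emph{b) implies c).} The set $\Sigma$ is compact and invariant under conjugation. Theorem~\ref{Runge} provides a polynomial $p_0$ with $p_0(1)=1$ and $|p_0|<1$ on $\Sigma$. Replacing it by $p_0(\zeta)\overline{p_0(\bar\zeta)}$, we may assume that it is real. If $\rho(J)<1$ on $\cJ$, we simply take $p_0(\zeta)=\zeta$.

Each $J\in\cJ$ has $\rho(p_0(J))<1$. So it has a neighbourhood on which $\|p_0(\cdot)^k\|\le1/4$ for some $k$. Take a finite subcover, and let $p$ be $p_0$ raised to the product of the corresponding exponents. Then $\|p(J)\|\le1/4$ on $\cJ$. As $\cJ$ is bounded and convex, Theorem~\ref{Main} applies with $t=0$.

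\emph{c) implies d).} Algorithm~1 is a scheme. No $J\in\cJ$ has eigenvalue $1$, since otherwise $H_n(x)=Jx$ would give $F$ a line of fixed points, contrary to \eqref{rate}. By convexity, each affine problem thus has a unique solution, and \eqref{rate} gives convergence to it.

\emph{d) implies a).} If all agents hold the same map, they hold the same registers, on which $W$ acts as the identity. The scheme then reduces to a centralized one.

\emph{a) implies b).} By the definition of solving, $1\notin\Sigma$. The estimates of the centralized scheme have the form $x^k=\theta_k(J)b$, for polynomials $\theta_k$. Put $e_k(\zeta)=1-(1-\zeta)\theta_k(\zeta)$. Then $e_k(1)=1$, while $e_k(J)\to0$ for all $J\in\cJ$. Hence $e_k\to0$ pointwise on $\Sigma$. We turn this into uniform convergence.

The sequence $e_k$ has the form required by Theorem~\ref{Recurrence}, as is seen by appending the constant $1$ to the registers. Let $\chi$ and $Z$ be as in that theorem. Let $g$ be a polynomial with $g(1)=1$ that vanishes on $Z\cap\Sigma$. For $\zeta\in\Sigma\setminus Z$, the companion matrix of $\chi(\cdot,\zeta)$ has uniformly bounded entries and spectral radius below one. Schur triangularization then gives constants $c$ and $D$ with $|e_k|\le c(k+1)^D$ on $\Sigma\setminus Z$.

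The compact set $\Sigma\cap\{|g|\ge1/2\}$ avoids $Z$. On it, the spectral radius is bounded away from one, so $|e_k|\le c'\sigma^k$ with $\sigma<1$. For sufficiently small $\delta>0$, it follows that the polynomials $e_k\,g^{\lfloor\delta k\rfloor}$ tend to zero uniformly on all of $\Sigma$. They equal one at $\zeta=1$. By the maximum principle, $1$ does not lie in a bounded component of $\C\setminus\Sigma$.

\subsection{Proof of Theorem \ref{Limits}}
The next lemma, also used for Theorem~\ref{Original}, embeds a prescribed matrix in a Metropolis network.

\begin{lemma}\label{Embedding}
Let $\Omega$ be a rational symmetric $\nu\times\nu$ matrix with $\sum_{a'\ne a}|\Omega_{aa'}|<\Omega_{aa}<1$ for all $a$. There is a Metropolis network whose agents form $2\nu$ groups $V_a^{\pm}$ of equal size, with the following property. For every $f\in\R^\nu$, the matrix $L$ maps the vector equal to $\pm f_a$ on $V_a^\pm$ to the vector equal to $\pm(\Omega f)_a$ on $V_a^\pm$.
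\end{lemma}

\begin{proof}
Take a small rational $\delta>0$. For $a\ne a'$ and signs $\sigma,\sigma'$, give the pair $V_a^\sigma,V_{a'}^{\sigma'}$ the weight
\begin{align*}
\tfrac12\big(|\Omega_{aa'}|+\delta-\sigma\sigma'\Omega_{aa'}\big),
\end{align*}
and give the pair $V_a^+,V_a^-$ the weight
\begin{align*}
\tfrac12\Big(\Omega_{aa}-\sum_{a'\ne a}(|\Omega_{aa'}|+\delta)\Big).
\end{align*}
All weights are positive, and those at any one group sum to less than one. Choose a large integer $D$ that clears their denominators, and give each group $2D$ agents. Join a pair of groups of weight $\omega$ by a $D\omega$-regular bipartite graph. Inside each group, place a connected regular circulant graph that brings every degree to $D-1$. The resulting graph is connected, and every edge has Metropolis weight $1/D$. At an agent of $V_a^+$, the product by $L$ equals $\Omega_{aa}f_a+\sum_{a'\ne a}\Omega_{aa'}f_{a'}$. At an agent of $V_a^-$ it has the opposite sign.
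\end{proof}

With constant maps $H_n\equiv b_n$, the estimates are $x^k=\theta_k(L)b$, for real polynomials $\theta_k$ of the form required by Theorem~\ref{Recurrence}. Let $\chi$ and $Z$ be as in that theorem. The hypothesis gives $\theta_k(0)\to1$. By Lemma~\ref{Embedding} with $\nu=1$, it also gives $\theta_k(\lambda)\to0$ for every rational $\lambda\in(0,1)$.

For such $\lambda\notin Z$, the roots of $\chi(\cdot,\lambda)$ lie in the open unit disc. By continuity, they lie in the closed disc for all $\lambda\in[0,1]$. Therefore
\begin{align*}
\kappa(z,\lambda)=(z-1)\sum_{k\ge0}\theta_k(\lambda)z^{-k-1}
\end{align*}
is continuous on $\{|z|>1\}\times[0,1]$ and analytic in $z$.

\emph{Part 1).} Since $\theta_k(0)\to1$, we have $\chi(1,0)=0$. For small $\lambda$, consider the roots of $\chi(\cdot,\lambda)$ close to $1$. Their product is an analytic function of $\lambda$ that equals one at $\lambda=0$. Its modulus is thus at least $1-C\lambda$. As no root has modulus above one, each of these roots has modulus at least $1-C\lambda$. A sufficiently small $\gamma>0$ is not in $Z$, so $\limsup|\theta_k(\gamma)|^{1/k}\ge1-C\gamma$. Now take for $b$ an eigenvector of $L$ with eigenvalue $\gamma$, for which $x^\star=0$.

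\emph{Part 2).} By Abel's theorem, $\kappa(z,0)\to1$ and $\kappa(z,1/2)\to0$ as $z\downarrow1$. Hence there are $z_0>1$ and $\lambda_0,\lambda_1\in(0,1/2)$ with $\kappa(z_0,\lambda_0)=2/3$ and $\kappa(z_0,\lambda_1)=1/3$. Put
\begin{align*}
\Omega=\frac12\begin{bmatrix}\lambda_0+\lambda_1&\lambda_0-\lambda_1\\\lambda_0-\lambda_1&\lambda_0+\lambda_1\end{bmatrix}.
\end{align*}
The matrix $\kappa(z,\Omega)$ has diagonal entries $\kappa_+$ and off-diagonal entries $\kappa_-$, where $\kappa_\pm=\frac12(\kappa(z,\lambda_0)\pm\kappa(z,\lambda_1))$.

Let $\mathbf{G}=\mathrm{diag}(G_1,G_2)$. The matrices $I-\kappa_+G_a$ have determinant one, and $(I-\kappa_+G_a)^{-1}G_a=G_a+\kappa_+G_a^2$. Taking determinants over $\C$, we find
\begin{align*}
\Delta(z):=\det\big(I-\mathbf{G}\,\kappa(z,\Omega)\big)=\det\big(I-\kappa_-^2B\big),
\end{align*}
where $B=(G_1+\kappa_+G_1^2)(G_2+\kappa_+G_2^2)$. The last row and column of $B$ vanish, and its leading block is
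\begin{align*}
\begin{bmatrix}16i+256\kappa_+^2&-64i\kappa_+\\64\kappa_+&-16i\end{bmatrix},
\end{align*}
with trace $256\kappa_+^2$ and determinant $256$. Thus
\begin{align*}
\Delta(z)=1-256\,\kappa_-^2(\kappa_+^2-\kappa_-^2).
\end{align*}
At $z_0$ we have $\kappa_+=1/2$ and $\kappa_-=1/6$, so $\Delta(z_0)=1-256/162<0$. This inequality survives a small perturbation making $\lambda_0$ and $\lambda_1$ rational. Since $\theta_0=0$, we have $\Delta(z)\to1$ as $z\to+\infty$. Hence $\Delta(z_1)=0$ for some real $z_1>1$.

Take the network of Lemma~\ref{Embedding}, and give the agents of $V_a^\pm$ the map $x\mapsto G_ax\pm b_a$. All registers retain the sign pattern in the lemma, and evolve as for two agents with $L$ replaced by $\Omega$. Let $x^k$ be the reduced estimates and $y^k=\mathbf{G}x^k+b$ the reduced evaluations. Denote their transforms by $\hat x(z)=\sum_kx^kz^{-k}$ and $\hat y(z)$.

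Since the scheme is single-call, it is a linear time-invariant system from $y$ to $x$. Its step response is $\theta_k(\Omega)$, so $\hat x=\kappa(z,\Omega)\hat y$ for large $|z|$. Therefore
\begin{align*}
\big(I-\mathbf{G}\,\kappa(z,\Omega)\big)\hat y(z)=\frac{z}{z-1}\,b .
\end{align*}
If the estimates are bounded, this identity extends analytically to $|z|>1$. At $z=z_1$ it fails for every $b$ outside the range of the singular matrix on the left. For such $b$, the estimates are unbounded.

\subsection{Proof of Theorem \ref{Original}}
Write $A_n=I-J_n$ and $\bA=\mathrm{diag}(A_n)$. Eliminating $v$ shows that, for $s\ne0$, the linearization of \eqref{DBPI} has eigenvalue $1+s$ on $\Pi v=0$ if and only if
\begin{align}\label{pencil}
\big(s^2I+s(L+\alpha\bA)+\tfrac12L\big)z=0\quad\text{for some } z\ne0 .
\end{align}

\emph{Part 1).} Use the inner product defined by $P$. By compactness, there are $\mu,\Lambda>0$, depending only on $\cJ$ and $P$, with $\re\langle z,\bA z\rangle\ge\mu\|z\|^2$ and $\|\bA\|\le\Lambda$. An eigenvector with $s=0$ would satisfy $Lz=0$ and $\alpha\bA z=v$. Since $\Pi v=0$, this gives $\langle z,\bA z\rangle=0$, so $z=v=0$, which is impossible.

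Suppose then that $s\ne0$ and $|1+s|\ge1$. Taking the inner product of \eqref{pencil} with a unit solution $z$, we find $\lambda\in[0,2]$ such that
\begin{align*}
\eta:=s+\lambda+\frac{\lambda}{2s}\quad\text{satisfies}\quad\re\eta\le-\alpha\mu,\quad|\eta|\le\alpha\Lambda .
\end{align*}
The inequality $|1+s|\ge1$ means that $\re s\ge-|s|^2/2$, or equivalently $\re(1/s)\ge-1/2$. Hence
\begin{align*}
0>\re\eta\ge-|s|^2/2+3\lambda/4 .
\end{align*}
Both roots of $\zeta^2+\lambda\zeta+\lambda/2$ have modulus $\sqrt{\lambda/2}$, which is therefore below $|s|/\sqrt3$. Factoring $s\eta$ gives $|\eta|\ge(1-1/\sqrt3)^2|s|\ge|s|/6$. It follows that
\begin{align*}
\alpha\mu\le|s|^2/2\le18|\eta|^2\le18\alpha^2\Lambda^2 .
\end{align*}
So we may take $\alpha^\star=\mu/(18\Lambda^2)$.

\emph{Part 2).} By compactness of the unit sphere of symmetric matrices, there is $\epsilon>0$ such that the hypothesis still holds with each $A=I-J$ replaced by $A+\epsilon I$. Consider the convex cone generated by the matrices $yx^T+xy^T$, where $x\in\R^d$, $y=(A+\epsilon I)x$, and $A\in I-\cJ$. Its dual cone is $\{0\}$, so it contains every symmetric matrix.

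In particular, $d$ generators with $x$ running through a basis can be cancelled by further generators. We obtain finitely many $A_a\in I-\cJ$ and $x_a\in\R^d$ with the following property. The matrices $X$ and $Y$, with rows $x_a^T$ and $((A_a+\epsilon I)x_a)^T$, satisfy $X^TY+Y^TX=0$, and $X$ has full column rank. With $X^+$ the pseudoinverse of $X$, the matrix
\begin{align*}
B=YX^+-(YX^+)^T+(X^+)^TY^TXX^+
\end{align*}
is skew-symmetric and satisfies $BX=Y$. Hence $\mathrm{diag}(A_a)-B$ has eigenvalue $-\epsilon$, with eigenvector $(x_a)_a$.

Duplicate each index $a$, and let $\bA$ be the resulting block-diagonal matrix. The matrix
\begin{align*}
S=B\otimes\begin{bmatrix}0&-1\\1&0\end{bmatrix}
\end{align*}
is real and symmetric. The second factor has eigenvalue $i$, so $\bA+iS$ has eigenvalue $-\epsilon$.

For $\omega>0$, replace $L$ in \eqref{pencil} by $\Omega=2\alpha^2\omega(\omega I-S)$, and set $s=\alpha(i\omega+\sigma)$. After division by $i\omega\alpha^2$, the matrix in \eqref{pencil} becomes
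\begin{align*}
2\sigma I+\bA+iS+\frac{\sigma^2I+\sigma\bA}{i\omega}-2i\alpha(i\omega+\sigma)(\omega I-S).
\end{align*}
The sum of the first three terms is singular at $\sigma=\epsilon/2$. We apply Rouch\'e's theorem to the determinant twice. First fix $\omega$ so large that $\omega I-S$ is strictly diagonally dominant and the determinant at $\alpha=0$ has a zero with $\re\sigma>0$. Such a zero then persists for all sufficiently small $\alpha$, and it gives $|1+s|>1$.

For small $\alpha$, the matrix $\Omega$ satisfies the inequalities of Lemma~\ref{Embedding}. A small perturbation makes it rational and preserves $|1+s|>1$. Assign $I-A_a$ to the groups $V_a^\pm$ of the resulting network. The singular vector lifts to a solution of \eqref{pencil}, so $\rho_\alpha>1$.

\section{Intuition for Algorithm 1}\label{Intuition}
At temporal frequency $|s|$, a tracking filter with gain $\alpha$ averages over about $\alpha/|s|$ steps of the random walk on the network. If the Jacobians vary over much shorter distances, the filter replaces them by their average. If they vary over much longer distances, each region sees a nearly constant matrix. Either way, the run resembles a centralized iteration for a matrix of $\cJ$.

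The difficulty comes from Jacobians that vary at the scale of the filter. The run then multiplies different matrices, and their individual spectral radii say nothing about the product. Lowering the gain only moves this problem to another scale, which a larger network can supply.

Algorithm~1 instead uses $K$ scales at every frequency. Inequality \eqref{energy} shows that, for any given error vector, only a small fraction of them can be troublesome. At the other scales, \eqref{Jensen} shows that the run behaves like $m$ powers of one averaged matrix. Averaging the runs suppresses the troublesome ones, although no agent knows which they are. Nonnegative weights are used to keep the averaged matrices in $\cJ$ and to justify \eqref{Jensen}.

\section{Conclusion and Future Work}\label{Conclusion}
For compact convex classes of Jacobians and static networks with symmetric nonnegative weights, a network-independent scheme exists exactly when a centralized one does. A monotonicity-type condition governs the uniform step-size threshold of \eqref{DBPI}, but it is not an obstacle to decentralization itself.

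The main open question is quantitative. For $p(\zeta)=\zeta^m$, condition \eqref{choice} is met with $\log K=O(m\log(2m\Lambda))$, and the smallest gain is exponentially small in $K$. Theorem~\ref{Limits} only excludes single-call schemes, so the true cost of network independence may be much lower. Directed and time-varying networks, and global convergence for nonlinear maps, also remain open.

\appendices
\section{Auxiliary Results}
The following three standard results are used in Section~\ref{Analysis}.

\begin{theorem}[Ostrowski; see \cite{Ortega}]\label{Ostrowski}
Let a map $F$ on a finite-dimensional space be differentiable at a fixed point $\xi^\star$, with Jacobian of spectral radius less than $\sigma<1$. Then, for some norm, $\|F(\xi)-\xi^\star\|\le\sigma\|\xi-\xi^\star\|$ for all $\xi$ near $\xi^\star$.
\end{theorem}

\begin{theorem}[a consequence of Runge's theorem; see \cite{Rudin}]\label{Runge}
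Let $\Sigma\subset\C$ be compact, and let $\zeta_0$ lie in the unbounded component of its complement. Then some polynomial $p$ satisfies $p(\zeta_0)=1$ and $|p|<1$ on $\Sigma$.
\end{theorem}

\begin{theorem}\label{Recurrence}
Let $e_k(\zeta)=c(\zeta)^TA(\zeta)^kb(\zeta)$, where $A$, $b$, and $c$ have polynomial entries. There are a polynomial $\chi(z,\zeta)$, monic in $z$, and a finite set $Z\subset\C$ with the following properties. For every $\zeta$, the sequence $e_k(\zeta)$ obeys the linear recurrence with characteristic polynomial $\chi(\cdot,\zeta)$. For $\zeta\notin Z$, every root $z$ of $\chi(\cdot,\zeta)$ satisfies $|z|\le\limsup|e_k(\zeta)|^{1/k}$, and it satisfies $|z|<1$ if $e_k(\zeta)\to0$.
\end{theorem}

\begin{proof}
Write $\sum_ke_kz^{-k-1}=c^T(zI-A)^{-1}b$ in lowest terms over $\C(\zeta)$, with monic denominator $\chi$. Since $\chi$ divides $\det(zI-A)$, Gauss's lemma shows that its coefficients are polynomials in $\zeta$. Multiplying the series by $\chi$ gives the recurrence. Let $Z$ be the zero set of the resultant of numerator and denominator. For $\zeta\notin Z$, every root of $\chi(\cdot,\zeta)$ is a pole of the sum of the series, and both assertions follow.
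\end{proof}

\end{document}
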